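# Predicting Signed Edges from Random Queries with Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge sign prediction asks whether two members of a social network are friends or foes. Mitzenmacher and Tsourakakis model it by two hidden clusters and pairwise queries whose answers are wrong independently with probability $q$. They show that $n^{1+o(1)}$ random queries suffice, by voting over paths of length about $L=\log n/\log\log n$.

We determine how far the independence assumption can be weakened. Let the queries form a random graph of average degree $d\ge\log n$. Let the errors be only $t$-wise independent, with $t\ge4$ even and a joint law that may depend on the graph. For constant $q<\frac12$, a majority vote over walks predicts all but a vanishing fraction of the signs once $d\gg n^{1/(t-1)}$. The standard trace method needs $d\gg n^{2/t}$. For constant $\frac14\le q<\frac12$ and $d^{t-1}\le n/(\log n)^{10}$, we construct errors under which every algorithm mispredicts a constant fraction of the signs in expectation. For these $q$ and $\Theta(n\log n)$ random queries, the critical amount of independence is therefore $(1+o(1))L$. The main tool is a bound on signed counts of long closed trails that holds for all bounded weightings of a sparse random graph at once.

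## 1 Introduction

A signed graph records which relationships in a network are friendly and which are hostile. Balance theory suggests that the signs come from a partition into two camps. Mitzenmacher and Tsourakakis [MT16] query random pairs through a noisy oracle, multiply the answers along many paths of length about

$$L=\frac{\log n}{\log\log n},$$

and take a majority. Later work reduced the number of queries to $O(n\log n)$ for constant noise [T+17, MS17, LMT20]. This order is optimal for exact recovery from random queries [ABBS14].

What remains to be weakened is the assumption that all errors are mutually independent. The path method suggests that much less should be needed, since the bias of one path depends only on the joint law of about $L$ errors. We show that, for high noise and $\Theta(n\log n)$ random queries, $L$ is asymptotically the exact amount of independence that sign prediction requires.

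**Model.** An unknown function $f:[n]\to\{\pm1\}$ defines the clusters. The queried pairs form a graph $G\sim G(n,p)$ with $p=d/n$. For each edge $uv$ we see

$$\tilde f(uv)=f(u)f(v)\,\eta_{uv},\qquad \eta_{uv}\in\{\pm1\},\qquad \Pr[\eta_{uv}=-1]=q.$$

Here $0<q<\frac12$ is a constant, and we write $\delta=1-2q$. Given $G$, the errors may have any joint law with these marginals under which every $t$ of them are independent. The law may depend on $G$, as it would for errors on the edges of an existing network.

An algorithm predicts $f(u)f(v)$ for all pairs. Its *prediction error* is the expected fraction of pairs that it gets wrong. Both $d$ and $t$ may depend on $n$.

**Main results.**

**Theorem 1.** *Fix $0<q<\frac12$. Let $d\ge\log n$, let $t\ge4$ be even, and suppose that $d/n^{1/(t-1)}\to\infty$. A polynomial time algorithm has prediction error $o(1)$, uniformly over all clusterings and all $t$-wise independent error laws.*

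**Theorem 2.** *Fix $\frac14\le q<\frac12$. Let $d\ge\log n$, let $t\ge4$ be even, and suppose that $d^{t-1}\le n/(\log n)^{10}$. There are $t$-wise independent error laws, depending on $G$ but not on $f$, such that for uniformly random $f$ every algorithm has prediction error at least*

$$\max\Big\{\frac14,\ \frac{1-\sqrt\delta}{2}\Big\}-o(1).$$

For $q\ge\frac14$ the theorems locate the critical degree up to a factor $(\log n)^{10/(t-1)}$, which is bounded once $t\ge\log\log n$. For example, 4-wise independent errors call for $n^{4/3+o(1)}$ random queries, whereas the trace method gives $n^{3/2+o(1)}$. Theorem 1 concerns almost all signs and does not assert exact recovery. Theorem 2 rules out both goals.

With $n^{1+o(1)}$ queries the threshold in $t$ is sharp.

**Corollary 1.** *Fix $\frac14\le q<\frac12$ and $0<\epsilon<1$, and let $\log n\le d\le n^{o(1)}$. Prediction error $o(1)$ can be guaranteed if $t\ge(1+\epsilon)\frac{\log n}{\log d}$, and cannot be guaranteed if $t\le(1-\epsilon)\frac{\log n}{\log d}$.*

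Indeed, $\log n/\log d\to\infty$, so we may round $t$ to an even number at least 4 and apply the theorems. For $d=\Theta(\log n)$ the critical value is $(1+o(1))L$. For the degree $d=40\,\delta^{-L}\log n$ used in [MT16], it is $(1+o(1))\log\log n/\log(1/\delta)$.

The range of $q$ in Theorem 2 cannot be enlarged.

**Proposition 1.** *Fix $0<q<\frac14$ and let $d\ge\log n$. If running time is unrestricted, pairwise independence suffices for prediction error $o(1)$.*

**Roadmap.** Section 2 collects the tools that we cite. Section 3 contains the algorithm, the lower bound construction and all proofs. Section 4 discusses earlier work, and Section 5 lists open questions.

## 2 Theoretical Preliminaries

Logarithms are natural, and *whp* means with probability $1-o(1)$. The letter $C$ denotes absolute constants that may change from line to line. We assume throughout that $d\ge\log n$ and that $n$ is large.

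We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $\circ$ for the entrywise product. The adjacency matrix of $G$ is $A$, and $J$ is the all-ones matrix.

**Theorem 3** ([BvH16, Corollary 3.12 and Remark 3.13])**.** *Let $X$ be a real symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered. Suppose that $|X_{uv}|\le b$ and $\sum_v\mathbb E X_{uv}^2\le a^2$ for all $u$. Then for all $s\ge0$,*

$$\Pr[\|X\|\ge4a+s]\le n\,e^{-s^2/(Cb^2)}.$$

Call such a matrix *tame* if $b\le10$ and $a^2\le100d$. Since $d\ge\log n$, a tame matrix satisfies

$$\Pr[\|X\|>C\sqrt d]\le e^{-10d},\qquad \mathbb E\|X\|^j\le(C\sqrt d)^j\quad(1\le j\le d).\tag{1}$$

The next statement combines symmetrization with the contraction principle.

**Theorem 4** (see [LT91, Lemma 6.3 and the proof of Theorem 4.12])**.** *Let $A_e$ be independent Bernoulli$(p)$ variables, and let $\sigma_e$ be independent uniform signs. For every fixed bounded set $\mathcal Z$ of real vectors,*

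$$\mathbb E\sup_{Z\in\mathcal Z}\sum_e(A_e-p)|Z_e|\le2\,\mathbb E\sup_{Z\in\mathcal Z}\sum_e\sigma_eA_eZ_e .$$

Besides the Weyl and Davis–Kahan inequalities, we use four textbook facts.

- *Convex concentration* [BLM13]. A convex, $O(1)$-Lipschitz function of independent $[0,1]$-valued variables has variance $O(1)$.
- *Khintchine.* Independent centered vectors in a Hilbert space with $\|X_i\|\le b_i$ satisfy $(\mathbb E\|\sum X_i\|^t)^{1/t}\le C(t\sum b_i^2)^{1/2}$.
- *Bauer–Fike.* If $W$ is real symmetric and $N$ is any complex matrix, every eigenvalue of $W+N$ is within $\|N\|$ of an eigenvalue of $W$.
- *Carathéodory.* If $g$ is analytic in the open unit disc, $g(0)=0$ and $\operatorname{Re}g\le b$, then all Taylor coefficients of $g$ have modulus at most $2b$.

## 3 Proposed Method

A *weighting* of $G$ is a real symmetric matrix $W$ with $|W_{uv}|\le A_{uv}$. For a symmetric matrix $X$ with zero diagonal, define

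$$T(X)=\sum X_{v_1v_2}X_{v_2v_3}\cdots X_{v_tv_1},$$

where the sum is over *closed trails*, that is, sequences $(v_1,\dots,v_t)$ whose $t$ consecutive unordered pairs are distinct.

The centered errors $W_{uv}=(\eta_{uv}-\delta)/2$ form a weighting, and $t$-wise independence gives $\mathbb E[T(W)\mid G]=0$. This is the only property of the errors used in the analysis. The proof of Theorem 1 has four steps.

1. Every weighting splits as $W=D+R$, where $D$ has entries of size at most $p$ and $\|R\|=O(\sqrt d)$.
2. Uniformly over all such remainders, $|T(R)|$ is at most of order $C^t\sqrt{nd}\,d^{t/2}$. The trace method has $n$ in place of $\sqrt{nd}$.
3. If $\|W\|$ is of order $d$, then $T(W)-T(R)$ is large and positive. It is never very negative.
4. Since $T(W)$ has mean zero, $\|W\|=o(d)$ whp, and a vote over walks succeeds.

> **Algorithm 1: Majority of walks**
>
> 1. If $d>\sqrt n$, keep each queried edge independently with probability $\sqrt n/d$.
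> 2. Set $Y_{uv}=\tilde f(uv)$ on the remaining edges and $Y_{uv}=0$ elsewhere.
> 3. With $m=\lceil\log n\rceil$, predict the sign of $(Y^m)_{uv}$ for each pair $u,v$.

The entry $(Y^m)_{uv}$ adds up the products of the answers along all walks of length $m$ from $u$ to $v$.

Conditioned on the thinned graph, the errors are still $t$-wise independent. Also, if $t>3L$ we may lower it to an even number in $[2L+1,3L]$, for which $n^{1/(t-1)}\le\sqrt{\log n}$. Both changes preserve the hypothesis of Theorem 1. Until the end of its proof we therefore assume

$$\log n\le d\le\sqrt n,\qquad 4\le t\le3L,\qquad t\text{ even}.$$

In particular, $t=o(d)$.

**Lemma 1.** *There is a constant $C_1$ such that whp the following hold. All degrees are at most $8d$, and $\|A-pJ\|\le C_1\sqrt d$. Moreover, every weighting can be written as $W=D+R$, with $D$ symmetric and zero on the diagonal, $|D_{uv}|\le p$ and $\|R\|\le C_1\sqrt d$.*

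*Proof.* The first two statements follow from the Chernoff bound and (1). For the third, let $Z$ range over symmetric matrices with $\|Z\|_*\le1$. The minimax theorem gives

$$\min_D\|W-D\|=\max_Z\Big(\langle W,Z\rangle-p\sum_{u\ne v}|Z_{uv}|\Big)\le\max_Z\sum_{u\ne v}(A_{uv}-p)|Z_{uv}|=:\Gamma .$$

The quantity $\Gamma$ does not depend on $W$. Let $\sigma$ be a symmetric matrix of random signs. By Theorem 4 and (1), $\mathbb E\Gamma\le2\,\mathbb E\|\sigma\circ A\|\le C\sqrt d$. Since $\|Z\|_F\le1$, $\Gamma$ is a convex, $\sqrt2$-Lipschitz function of the edge indicators. Its variance is $O(1)$, and Chebyshev's inequality finishes the proof. ∎

Call $G$ *typical* if it has these properties. Let $\Xi(G)$ be the supremum of $|T(R)|$ over real symmetric $R$ with zero diagonal, $|R_{uv}|\le A_{uv}+p$ and $\|R\|\le C_1\sqrt d$.

**Lemma 2.** $\mathbb E\big[\Xi(G)\,\mathbf 1\{G\text{ typical}\}\big]\le C^t\sqrt n\,d^{(t+1)/2}$.

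*Proof.* We split the pairs into $t$ colors. We then replace the worst-case weights by random signs, one color at a time.

For matrices $X_1,\dots,X_j$ and independent uniform signs $\varepsilon_i$, we have the polarization identity

$$\operatorname{Sym}(X_1,\dots,X_j):=\sum_\pi X_{\pi(1)}\cdots X_{\pi(j)}=\mathbb E_\varepsilon\Big[\varepsilon_1\cdots\varepsilon_j\Big(\sum_i\varepsilon_iX_i\Big)^j\Big],\tag{2}$$

where $\pi$ ranges over permutations. Write $P(X_1,\dots,X_t)=\operatorname{tr}\operatorname{Sym}(X_1,\dots,X_t)$.

*Coloring.* Give each of the $\binom n2$ pairs an independent uniform color $\chi(uv)\in[t]$. Let $R^{(i)}$ be the restriction of $R$ to color $i$. Then $P(R^{(1)},\dots,R^{(t)})$ is the sum over closed walks whose $t$ steps have distinct colors, so

$$\mathbb E_\chi P(R^{(1)},\dots,R^{(t)})=\frac{t!}{t^t}\,T(R).$$

Call a tuple $(R_1,\dots,R_j)$ of real symmetric matrices *admissible* if each $R_i$ is supported on color $i$, has $|(R_i)_{uv}|\le A_{uv}+p$, and

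$$\Big\|\sum_{i\le j}\varepsilon_iR_i\Big\|\le C_2\sqrt d\quad\text{for all }\varepsilon\in\{\pm1\}^j .$$

Given $\chi$, this condition depends only on the edges of colors $1,\dots,j$. Averaging over $\varepsilon_j$ shows that a prefix of an admissible tuple is admissible.

Fix a typical $G$ and an $R$ as in the definition of $\Xi$. For fixed $\varepsilon$, the matrix $\sum_i\varepsilon_iR^{(i)}$ is its mean $(\frac1t\sum_i\varepsilon_i)R$ plus a tame matrix, because $\sum_vR_{uv}^2\le18d$. For a suitable constant $C_2$, the tuple $(R^{(1)},\dots,R^{(t)})$ is therefore admissible except with probability $2^te^{-10d}$. In all cases $|P|\le n(9d)^t\le e^{5d}$.

Negating $R_1$ preserves admissibility and negates $P$. Hence

$$\Xi(G)\le e^t\Big(1+\mathbb E_\chi\sup_{\text{admissible}}P(R_1,\dots,R_t)\Big),\tag{3}$$

and the supremum is nonnegative for every $G$.

*Replacement.* Now fix $\chi$ and let $G$ be random, without conditioning on typicality. Let $S_i$ be the restriction of $\sigma\circ A$ to color $i$, and put

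$$\Phi_j=\mathbb E\sup_{(R_1,\dots,R_j)\text{ admissible}}P(R_1,\dots,R_j,S_{j+1},\dots,S_t).$$

Then $\Phi_0=0$. For $j\ge1$, set $Z=\operatorname{Sym}(R_1,\dots,R_{j-1},S_{j+1},\dots,S_t)$. By cyclicity of the trace, the expression in the supremum equals

$$t\langle R_j,Z\rangle\le t\sum_{u,v:\,\chi(uv)=j}(A_{uv}-p)|Z_{uv}|+2tp\sum_{u,v}|Z_{uv}|.\tag{4}$$

Let $(R_1,\dots,R_{j-1})$ range over all admissible tuples. The resulting set of matrices $Z$ is determined by the edges and signs of colors other than $j$. Condition on these and apply Theorem 4 to color $j$. This shows that the expected supremum of the first term in (4) is at most $2\Phi_{j-1}$.

The second term is at most $2tpn\|Z\|_F\le2td\sqrt n\,\|Z\|$. By (2) and admissibility,

$$\|Z\|\le\mathbb E_\varepsilon\Big(C_2\sqrt d+\Big\|\sum_{i>j}\varepsilon_iS_i\Big\|\Big)^{t-1}.$$

The right side does not involve the $R_i$, and by (1) its expectation is at most $(C\sqrt d)^{t-1}$. Thus

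$$\Phi_j\le2\Phi_{j-1}+2td\sqrt n\,(C\sqrt d)^{t-1}.$$

It follows that $\Phi_t\le C^t\sqrt n\,d^{(t+1)/2}$ for every $\chi$. Substituting into (3) proves the lemma. ∎

To compare $T(W)$ with $T(R)$, we use a deterministic estimate for non-Hermitian matrices.

**Claim 1.** *Let $K,\Delta$ be complex square matrices, let $M=K+\Delta$, and let $\rho>0$ satisfy $\rho\ge2\|K\|$. With $\mu$ ranging over the eigenvalues of $M$ with multiplicity,*

$$\Big|\operatorname{tr}M^t-\operatorname{tr}K^t-t\operatorname{tr}(\Delta K^{t-1})-\sum_{|\mu|>\rho}\mu^t\Big(1-\frac{\rho^{2t}}{|\mu|^{2t}}\Big)\Big|\le4t\rho^{t-2}\|\Delta\|_F^2 .$$

*Proof.* By scaling, assume $\rho=1$. For $|z|<2$ put $X(z)=z\Delta(I-zK)^{-1}$ and

$$\varphi(z)=\det(I-X(z))\,e^{\operatorname{tr}X(z)}=\frac{\det(I-zM)}{\det(I-zK)}\,e^{\operatorname{tr}X(z)} .$$

We have $|(1-w)e^w|\le e^{|w|^2/2}$ for complex $w$, and the squared moduli of the eigenvalues of $X$ sum to at most $\|X\|_F^2$. So $|\varphi|\le e^b$ on the closed unit disc, where $b=2\|\Delta\|_F^2$. Define

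$$\psi(z)=\varphi(z)\prod_{|\mu|>1}\frac{1-z/\bar\mu}{1-\mu z}.$$

This function is analytic, has no zeros in the open unit disc, and has $\psi(0)=1$. Each factor in the product has modulus $1/|\mu|<1$ on the unit circle, so $|\psi|\le e^b$ in the disc. By Carathéodory's inequality, the coefficient of $z^t$ in $\log\psi$ has modulus at most $2b$. That coefficient is

$$-\frac{\operatorname{tr}M^t-\operatorname{tr}K^t}{t}+\operatorname{tr}(\Delta K^{t-1})+\frac1t\sum_{|\mu|>1}\big(\mu^t-\bar\mu^{-t}\big).$$

Since $\bar\mu^{-t}=\mu^t/|\mu|^{2t}$, the claim follows. ∎

**Lemma 3.** *Fix $0<\gamma<1$. For large $n$, every weighting $W$ of a typical graph satisfies*

$$T(W)\ge\frac18\Big(\frac{\gamma d}2\Big)^t\mathbf 1\{\|W\|\ge\gamma d\}-\Xi(G)-C^t\sqrt n\,d^{(t+1)/2}-C^td^2(td)^{(t-2)/2}.$$

*Proof.* Fix $W=D+R$ as in Lemma 1. We first express $T$ as an expected trace. For each pair let $\Omega_{uv}=\Omega_{vu}=2e^{i\theta_{uv}}$, where the angles are independent with density $(1+\cos\theta)/(2\pi)$. Then $\mathbb E\,\Omega_{uv}=1$ and $\mathbb E\,\Omega_{uv}^j=0$ for $j\ge2$. Put

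$$M=W\circ\Omega,\qquad K=R\circ\Omega,\qquad\Delta=D\circ\Omega .$$

A walk that repeats a pair has expectation zero. Hence $\mathbb E\operatorname{tr}M^t=T(W)$ and $\mathbb E\operatorname{tr}K^t=T(R)$. Also $\|\Delta\|_F\le2d$.

*Choice of $\rho$.* Let $N=M-W$, and let $H$ be the entrywise imaginary part of $M$. It is real symmetric, and $\|H\|\le\|N\|$. Define

$$\kappa=\max\{\sqrt d,\|K\|,\|N\|,\|M-D\|\},\qquad\xi=\|DHD\|_F,\qquad\rho=\max\{3\sqrt t\,\kappa,\ (3t\xi)^{1/3}\}.$$

The real and imaginary parts of $N$ and of $K-R$ are tame, and $M-D=R+N$. So $(\mathbb E\kappa^t)^{1/t}\le C\sqrt d$.

The matrix $DHD$ is a sum of at most $4nd$ independent centered matrices, one for each edge. Each has Frobenius norm at most $4np^2$. Khintchine's inequality and $d\le\sqrt n$ give

$$(\mathbb E\xi^t)^{1/t}\le C\sqrt{td^5/n}\le C\sqrt{td^3}.$$

Therefore $(\mathbb E\rho^t)^{1/t}\le C\sqrt{td}$.

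*Large eigenvalues are nearly real.* Let $Mz=\mu z$ with $\|z\|=1$ and $|\mu|>\rho$. Then $\operatorname{Im}\mu=z^*Hz$. The vector $y=Dz/\mu$ satisfies $\|z-y\|\le\kappa/|\mu|\le1$. Hence

$$|\operatorname{Im}\mu|\le|y^*Hy|+\|H\|\,\|z-y\|\,(\|z\|+\|y\|)\le\frac{\xi}{|\mu|^2}+\frac{3\kappa^2}{|\mu|}\le\frac{2|\mu|}{3t}.$$

So $\mu$ makes an angle of at most $\pi/(3t)$ with the real axis. As $t$ is even, $\operatorname{Re}\mu^t\ge|\mu|^t/2$. Every term of the sum in Claim 1 thus has nonnegative real part.

*A large norm gives a large term.* Suppose that $\|W\|\ge\gamma d$. Since $t=o(d)$, Markov's inequality shows that with probability at least $\frac12$ we have both $\kappa\le C\sqrt d$ and $\rho\le\gamma d/4$. Assume this event.

By Weyl's inequality and $\|D\|_F\le d$, at most $16/\gamma^2$ eigenvalues of $W$ have modulus at least $\gamma d/2$. Draw a closed disc of radius $\kappa$ around each eigenvalue of $W$. In their union, consider the component containing an eigenvalue of largest modulus. It has diameter $O(\sqrt d/\gamma^2)$, so all its points have modulus at least $\gamma d/2$.

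As $s$ goes from 0 to 1, the eigenvalues of $W+sN$ move continuously and, by Bauer–Fike, stay in the union of the discs. So $M$ has an eigenvalue with $|\mu|\ge\gamma d/2\ge2\rho$. Its term in Claim 1 has real part at least $\frac14(\gamma d/2)^t$.

Now take real parts and expectations in Claim 1. We have $T(R)\ge-\Xi(G)$, and the two error terms satisfy

$$t\,\mathbb E|\operatorname{tr}(\Delta K^{t-1})|\le2td\sqrt n\,\mathbb E\kappa^{t-1}\le C^t\sqrt n\,d^{(t+1)/2},$$

$$4t\,\mathbb E\big[\rho^{t-2}\|\Delta\|_F^2\big]\le C^td^2(td)^{(t-2)/2}.$$

This gives the stated inequality. ∎

*Proof of Theorem 1.* Let $W_{uv}=(\eta_{uv}-\delta)/2$ on the edges of $G$, and fix $0<\gamma<1$. Take expectations in Lemma 3, using $\mathbb E[T(W)\mid G]=0$ and Lemma 2. We obtain

$$\Pr[\|W\|\ge\gamma d]\le\Pr[G\text{ not typical}]+\Big(\frac C\gamma\Big)^t\left[\Big(\frac{n^{1/(t-1)}}d\Big)^{(t-1)/2}+\Big(\frac td\Big)^{(t-2)/2}\right].$$

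Both ratios in the square bracket tend to zero, and both exponents are at least $t/4$. So the right side tends to zero. It does not depend on the error law. Thus $\|W\|=o(d)$ whp.

Conjugating by $\operatorname{diag}(f)$, we may assume $f\equiv1$. Then $Y=\delta A+2W$, and whp $\|Y-\delta pJ\|=o(d)$. By Weyl and Davis–Kahan, $Y$ has an eigenvalue $\lambda=(1+o(1))\delta d$ whose unit eigenvector $\phi$ satisfies $\|\phi\phi^{\mathsf T}-J/n\|_F=o(1)$. All other eigenvalues are $o(d)$, and so are at most $\lambda/e$ in modulus. Hence

$$\|\lambda^{-m}Y^m-J/n\|_F\le o(1)+\sqrt n\,e^{-m}=o(1).$$

Each mispredicted pair contributes at least $1/n^2$ to the square of the left side. So whp only $o(n^2)$ pairs are mispredicted. ∎

**Hiding several clusterings.** For Theorem 2 we plant several independent clusterings in the same answers, so that each is equally likely to be the truth. On a forest, the other clusterings look exactly like independent noise. Only cycles can reveal them.

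We remove the cycles shorter than $t$ by contracting small sets of vertices, and we cancel the effect of the cycles of length $t$ explicitly. The next lemma provides the contraction. A *sum* of cycles means the symmetric difference of their edge sets.

**Lemma 4.** *Under the assumptions of Theorem 2, whp the vertices can be partitioned into parts of size $O(\log^2n)$ with the following properties. Let $G'$ be the multigraph obtained by contracting the parts and deleting the edges inside them. Then:*

1. *$G'$ has no cycle of length less than $t$.*
2. *Every sum of two or more distinct $t$-cycles of $G'$ has more than $t$ edges.*

*Proof.* Let $s=\lceil\log n\rceil$, and note that $t\le s$. For a connected multigraph, let $h$ denote the dimension of its cycle space. This is the number of edges, minus the number of vertices, plus one. We first show that whp

$$G\text{ has no connected subgraph with }s\le h\le ts^2\text{ and at most }(t-1)h+1\text{ edges.}\tag{5}$$

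After repeatedly deleting leaves, such a subgraph is a subdivision of a multigraph with at most $2h$ vertices and $3h$ edges. That multigraph is a tree plus $h$ edges, so there are at most $4^{2h}(2h)^{2h}$ choices for it. There are at most $\sum_{i\le3h}\binom{th}i\le t^{3h}$ choices for the lengths of the subdivided edges. This gives at most $(64h^2t^3)^h\le(64s^9)^h$ isomorphism types.

A type with $\ell$ edges has at most $n^{1-h}d^{\ell}\le nd\,(d^{t-1}/n)^h$ copies in expectation. Since

$$n^2\sum_{h\ge s}\Big(\frac{64s^9}{(\log n)^{10}}\Big)^h=o(1),$$

property (5) holds whp. Assume it from now on.

*The partition.* We grow a set $B$ of edges, initially empty. The parts are the components of $([n],B)$. Let $G/B$ be the multigraph formed on the parts by the remaining edges, with loops allowed. We maintain the invariant that each component of $B$ has $h<s$ and at most $(t-1)h$ edges.

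Let $F$ be a connected edge set of $G/B$ that contains a cycle and has $|F|\le ts$. Let $F^+\subseteq G$ consist of $F$ and the components of $B$ that it touches. There are at most $ts$ such components, and $h(F^+)$ is $h(F)$ plus the sum of their values of $h$. So $h(F^+)\le ts^2$. By (5) and the invariant,

$$|F|\le(t-1)h(F)+1\quad\Longrightarrow\quad h(F)\le h(F^+)<s.\tag{6}$$

As long as some such $F$ has $|F|\le(t-1)h(F)$, add it to $B$. By (6), this preserves the invariant. When the process stops, each part has at most $ts$ vertices, and

$$|F|\ge(t-1)h(F)+1\quad\text{for all nonempty connected }F\subseteq G/B\text{ with }|F|\le ts.\tag{7}$$

In particular $G/B$ has no loops, so it equals $G'$, and it has no cycle shorter than $t$.

*Sums of cycles.* Let $Q_1,Q_2,\dots$ be distinct $t$-cycles of $G'$, each after the first sharing an edge with an earlier one. Let $F_i=Q_1\cup\dots\cup Q_i$. We show by induction that $i<s$, that $h(F_i)=i$, and that each cycle after the first adds exactly $t-1$ edges. The case $i=1$ is clear.

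Assume the statement up to $i$. A sum of $j\ge1$ of the first $i$ cycles then has at least $t+(j-1)(t-2)$ edges. So these cycles form a basis of the cycle space of $F_i$, and $F_i$ contains no other $t$-cycle.

It follows that $Q_{i+1}$ adds $a$ edges, where $1\le a\le t-1$, and raises $h$ by some $h'\ge1$. Since $|F_{i+1}|\le ts$, inequality (7) gives $a\ge(t-1)h'$. Hence $a=t-1$ and $h'=1$. Now (6) gives $i+1<s$, completing the induction.

Finally, split any family of $t$-cycles into classes that are connected through shared edges. Different classes are edge-disjoint, and the sum of a class of $j$ cycles has at least $t+(j-1)(t-2)$ edges. The second property follows. ∎

*Proof of Theorem 2.* If $G$ has no partition as in Lemma 4, use independent errors. Otherwise fix such a partition.

Let $r\ge2$ be the largest even integer with $r\le1/\delta$. It exists because $q\ge\frac14$. Put $a_r=\binom r{r/2}2^{-r}$. A sum of $r$ uniform signs is zero with probability $a_r$, and its expected absolute value is $ra_r$. Induction on even $r$ gives

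$$(2r)^{-1/2}\le a_r\le(r+2)^{-1/2}\le\min\{\tfrac12,\sqrt\delta\}.$$

*Construction.* Choose independent clusterings $z^1,\dots,z^r$, each of which gives every part an independent uniform sign. For an edge $e=uv$, write $z^i_e=z^i(u)z^i(v)$ and define

$$m_e=\begin{cases}\delta&\text{if }e\text{ lies inside a part,}\\ \delta\sum_{i=1}^rz^i_e&\text{otherwise.}\end{cases}$$

Then $|m_e|\le1$. Call a $t$-cycle of $G'$ *tied* if $m_e=0$ on all its edges.

Let $g:\{\pm1\}^r\to\mathbb R$, and let $Q$ be a $t$-cycle of $G'$. Expanding $g$ in the Fourier basis and averaging over the vertices of $Q$ gives

$$\mathbb E\prod_{e\in Q}g(z^1_e,\dots,z^r_e)=\sum_{U\subseteq[r]}\hat g(U)^t.\tag{8}$$

Apply this to the indicator that the coordinates sum to zero. Every $t$-cycle is tied with the same probability $\tau$, and $\tau\ge a_r^t$ because $t$ is even. Therefore

$$\beta:=\frac{(r-1)\delta^t}{\tau}\le(r-1)\Big(\frac2r\Big)^{t/2}\le\frac{4(r-1)}{r^2}\le1 .$$

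Write $\omega_S=\prod_{e\in S}\omega_e$. Given $z=(z^1,\dots,z^r)$, draw signs $\omega_e$ on the edges of $G$ with probability mass function

$$\prod_e\frac{1+m_e\omega_e}2\ \prod_{Q\text{ tied}}(1-\beta\,\omega_Q).\tag{9}$$

This expression is nonnegative. To compute its moments, expand the second product. Each term is a multiple of $\omega_F$, where $F$ is a sum of tied cycles.

Under the first product, the edges of $F$ carry independent uniform signs. So the term contributes to the moment of $\omega_S$ only if $F\subseteq S$. For $|S|\le t$, Lemma 4 leaves only the empty sum and single cycles. Hence

$$\mathbb E[\omega_S\mid z]=\prod_{e\in S}m_e-\beta\,\mathbf 1\{S\text{ is a tied }t\text{-cycle}\}.\tag{10}$$

The case $S=\emptyset$ shows that (9) has total mass one.

Choose $I\in[r]$ uniformly and independently, and define the errors by $\eta_e=z^I_e\,\omega_e$.

*The errors are $t$-wise independent.* It suffices to show that $\mathbb E\eta_S=\delta^{|S|}$ whenever $|S|\le t$.

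Suppose first that the edges of $S$ between parts form a forest in $G'$. Their vectors $(z^1_e,\dots,z^r_e)$ are then independent and uniform. By (10), each edge of $S$, whether inside a part or not, contributes a factor $\mathbb E[z^I_em_e]=\delta$.

Otherwise $S$ is a $t$-cycle of $G'$, by Lemma 4. In this case $\prod_{e\in S}z^I_e=1$, and (8) and (10) give

$$\mathbb E\eta_S=r\delta^t-\beta\tau=\delta^t .$$

*The answers hide $I$.* Let $w:[n]\to\{\pm1\}$ be uniform and independent of everything else, and set $f=w\,z^I$. Then $f$ is uniform and independent of $\eta$. The answers are

$$\tilde f(uv)=w(u)w(v)\,\omega_{uv}.$$

Reveal $w$, $z$ and $\omega$ to the algorithm. These determine the answers, and $I$ remains uniform given them. For $u,v$ in different parts, any prediction of $f(u)f(v)$ is therefore wrong with probability at least

$$\frac12-\frac1{2r}\,\mathbb E\Big|\sum_{i=1}^rz^i(u)z^i(v)\Big|=\frac{1-a_r}2 .$$

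All but an $o(1)$ fraction of the pairs lie in different parts. The bound on $a_r$ completes the proof. ∎

*Proof of Proposition 1.* For a clustering $g$, let $b_v(g)$ count the edges at $v$ whose answers disagree with $g$. Output a $g$ that minimizes $\sum_v|b_v(g)-qd|$. Pairwise independence gives $\mathbb E|b_v(f)-qd|=O(\sqrt d)$. So whp the sum is $o(nd)$ for $f$, and hence for $g$.

Let $U$ be the set where $f$ and $g$ differ. Negating $g$ if necessary, we have $|U|=\alpha n$ with $\alpha\le\frac12$. Each edge leaving $U$ disagrees with exactly one of $f$ and $g$. Since $\|A-pJ\|=O(\sqrt d)$ whp,

$$(\alpha(1-\alpha)-o(1))\,nd\le\sum_{v\in U}\big(b_v(f)+b_v(g)\big)\le(2q\alpha+o(1))\,nd .$$

Thus $\alpha(\frac12-2q)\le o(1)$, and so $\alpha=o(1)$. ∎

**Other query graphs.** The exponent $1/(t-1)$ is specific to random queries. Other graphs can be worse or better.

The construction in Theorem 2 works, with singleton parts, on any graph of girth greater than $t$. For $t=4,6,10$, incidence graphs of generalized polygons have such girth and degree $\Theta(n^{2/t})$. So these bipartite expanders fail at degrees where random graphs succeed.

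In the other direction, fix $k$ hubs and query each hub against every non-hub. Under 4-wise independence, Chebyshev's inequality shows that a vote over paths of length two aligns all hubs whp. A vote over the hubs then mislabels each other vertex with probability at most $1/(k\delta^2)+o(1)$. Thus $O(n)$ chosen queries achieve any fixed positive prediction error, while for $q\ge\frac14$ random queries need $n^{4/3-o(1)}$ to get below $\frac15$.

## 4 Related Work

The query model and the idea of voting over paths are taken from [MT16]. With independent errors, the problem was also studied by Abbe et al. [ABBS14], Tsourakakis et al. [T+17], Mazumdar and Saha [MS17], and Larsen et al. [LMT20]. Mathieu and Schudy [MS10] and Makarychev et al. [MMV15] consider semi-random noise, where an adversary controls the answers on an independently chosen set of pairs. In our model the locations of the errors are themselves dependent.

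The usual way to bound a matrix norm under $t$-wise independence is to note that $\mathbb E\operatorname{tr}W^t$ is the same as under full independence. Alon and Nussboim [AN08] use this for random graphs, and Doron et al. [DMVZ20] use it for sparsification. In our setting it gives $\mathbb E\operatorname{tr}W^t\le n(C\sqrt d)^t$, which requires $d\gg n^{2/t}$. For $d=n^{o(1)}$, Theorem 1 needs asymptotically half as much independence.

Alon and Nussboim also use a random bipartition to build pairwise independent graphs that are disconnected. The fact that a global cut can be invisible on locally tree-like subgraphs underlies integrality gaps such as those of [CMM09]. Our construction starts from the same observation, and its correction factor in (9) is a Riesz product.

The work closest to Lemmas 1–3 is the transference principle of Conlon and Gowers [CG16] and the counting lemma of Conlon, Gowers, Samotij and Schacht [CGSS14]. Nenadov [N26] gives a recent simplified treatment. For a cycle of fixed length $t$, these results already identify $d=n^{1/(t-1)}$ as the density at which subgraphs of a random graph behave like dense graphs. They concern a fixed subgraph, with an error that is a small constant fraction of the total count. Corollary 1 needs lengths of order $\log n/\log\log n$ and a relative error smaller than $\gamma^t$ for every fixed $\gamma>0$.

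Symmetrization and contraction over a trace-norm ball, as in Lemma 1, are familiar from matrix completion [SS05]. Random coloring and polarization are standard decoupling devices. The function $\varphi$ in Claim 1 is Carleman's regularized determinant.

## 5 Conclusion

For constant $\frac14\le q<\frac12$ and random query graphs with $\log n\le d\le n^{o(1)}$, the independence needed to predict almost all signs is $(1+o(1))\log n/\log d$. This is asymptotically the diameter of the query graph. At degree $\Theta(\log n)$ it is the path length used in [MT16].

For fixed even $t$, a polylogarithmic factor separates our bounds on $d$. For fixed odd $t$, we only have the bounds inherited from $t-1$ and $t+1$. It would also be interesting to find the threshold when $\delta$ tends to zero with $n$.

## References

[ABBS14] E. Abbe, A. S. Bandeira, A. Bracher, A. Singer. Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. *IEEE Trans. Network Science and Engineering* 1, 2014.

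[AN08] N. Alon, A. Nussboim. $k$-wise independent random graphs. *FOCS*, 2008.

[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[BvH16] A. S. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44, 2016.

[CG16] D. Conlon, W. T. Gowers. Combinatorial theorems in sparse random sets. *Annals of Mathematics* 184, 2016.

[CGSS14] D. Conlon, W. T. Gowers, W. Samotij, M. Schacht. On the KŁR conjecture in random graphs. *Israel J. Mathematics* 203, 2014.

[CMM09] M. Charikar, K. Makarychev, Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. *STOC*, 2009.

[DMVZ20] D. Doron, J. Murtagh, S. Vadhan, D. Zuckerman. Spectral sparsification via bounded-independence sampling. arXiv:2002.11237, 2020.

[LMT20] K. G. Larsen, M. Mitzenmacher, C. E. Tsourakakis. Clustering with a faulty oracle. *The Web Conference*, 2020.

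[LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[MMV15] K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Correlation clustering with noisy partial information. *COLT*, 2015.

[MS10] C. Mathieu, W. Schudy. Correlation clustering with noisy input. *SODA*, 2010.

[MS17] A. Mazumdar, B. Saha. Clustering with noisy queries. *NIPS*, 2017.

[MT16] M. Mitzenmacher, C. E. Tsourakakis. Predicting signed edges with $O(n^{1+o(1)}\log n)$ queries. arXiv:1609.00750, 2016.

[N26] R. Nenadov. Simplified dense model theorem for random discrete structures. arXiv:2610.39176, 2026.

[SS05] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

[T+17] C. E. Tsourakakis, M. Mitzenmacher, K. G. Larsen, J. Błasiok, B. Lawson, P. Nakkiran, V. Nakos. Predicting positive and negative links with noisy queries: theory & practice. arXiv:1709.07308, 2017.
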